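# A Sweeping Algorithm for Stochastic Bilevel Optimization with Optimal Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilevel problems with a strongly convex lower level in $m$ variables and a nonconvex upper level in $d$ variables whose smoothness is not bounded. Standard algorithms track the lower-level solution until the hypergradient is accurate. We propose SweepBO, which locates that solution only coarsely and sweeps across the remaining candidates while it descends. It certifies stationarity without learning which candidate is correct. For a Lipschitz upper level and every fixed $m$, SweepBO finds a Goldstein stationary point at fixed accuracy with $\widetilde O(d^{m/(m+2)})$ oracle calls. We prove that every randomized algorithm needs $\Omega(d^{m/(m+2)})$ calls. Thus a single noisy lower-level variable raises the dimension-free complexity of single-level optimization to $\widetilde\Theta(d^{1/3})$. For the relaxed smooth class of Gong, Hao and Liu with a scalar lower level, a sweep finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-3}+\sigma^2\epsilon^{-2})$ calls, where $\sigma^2$ is the lower-level gradient variance. In this case their requirement $\sigma^2=O(\epsilon)$ can be replaced by $\sigma^2=O(1/\epsilon)$, which is best possible up to logarithms.

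## 1 Introduction

Stochastic bilevel optimization is the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^m}g(x,y),\tag{1}$$

where $f=\mathbb E[F(\cdot;\xi)]$ and $g=\mathbb E[G(\cdot;\zeta)]$ are accessed through samples. Often $x$ holds the weights of a large network while $y$ is small. It is one dual variable in deep AUC maximization, and it can be a mean or a smoothed quantile in a risk-sensitive loss.

Most of the theory assumes that $\nabla f$ is Lipschitz [2, 3, 4], which fails for many neural networks. Gong, Hao and Liu [1] allow the smoothness of $f$ to grow with its gradient norm. Their algorithm AccBO makes $\widetilde O(\epsilon^{-3})$ oracle calls when each sample is as regular as the population and the lower-level gradient variance is $O(\epsilon)$. The small variance lets it keep an iterate within $O(\epsilon)$ of the drifting solution $y^*(x)$. The remaining smoothness of $f$ then makes the hypergradient accurate.

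With ReLU activations or thresholded losses, no smoothness remains, and an arbitrarily small error in $y$ can change $\nabla f$ completely. Single-level problems of this kind still have dimension-free complexity under Goldstein's notion of stationarity [8, 9]. For bilevel problems we ask:

**What does lower-level noise cost when the upper-level smoothness is unbounded, and must an optimal algorithm track the lower-level solution accurately?**

We determine the cost in terms of $d$ for every fixed $m$, and we attain it without accurate tracking. The contributions are the following.

- We design SweepBO, which replaces most of the lower-level estimation by a search using upper-level gradients. For Lipschitz $f$, it needs $\widetilde O(d^{m/(m+2)})$ calls, with polynomial dependence on the accuracy (Theorem 4.1).
- We prove a lower bound of $\Omega(d^{m/(m+2)})$ for all randomized algorithms (Theorem 4.2). It holds even with a noiseless upper level and unlimited reuse of samples.
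- For the class of [1] with $m=1$, we prove the bound $\widetilde O(\epsilon^{-3}+\sigma^2\epsilon^{-2})$ and show that its variance term is optimal (Theorem 4.3). The main loop of this algorithm uses no lower-level gradients.

## 2 Related Work

**Bilevel Optimization.** Non-asymptotic analysis of (1) began with [2], and variance reduction gives $\widetilde O(\epsilon^{-3})$ for smooth samples [3, 4]. Relaxed smoothness [6] was brought to bilevel problems in [5] and combined with acceleration in [1]. Recent work gives lower bounds and optimal rates in the condition number and for first-order oracles [16, 17, 18]. All of these results assume a quantitative continuity property of $\nabla f$.

**Nonsmooth Optimization.** Goldstein stationary points [7, 8] of a single-level function can be found with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, and this is tight [9, 10]. With function values, $O(d\delta^{-1}\epsilon^{-3})$ calls suffice [11]. The closest earlier results to Theorem 4.1 are gradient-free methods for nonsmooth compositional [13] and bilevel [14] problems. They allow less regular inner problems, and their bounds grow at least linearly in $d$. The note [15] treats structured compositions under a weaker, chain-rule notion of stationarity.

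**Tracking and Search.** Tracking under drift is analyzed in [19, 1]. We borrow Jacobian-based prediction from [20], recursive estimation from [21], and its tree form from [22]. Our local test is one block of online-to-nonconvex conversion [9]. Sweeping for an invisible moving target is a classical idea in pursuit-evasion [23]. The lower bound adapts the device of hiding a descent direction in a cone [12].

## 3 Problem Setup and Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms. Throughout, $\|y^*(0)\|\le1$ and $\Phi(0)-\inf\Phi\le\Delta$, where $\Delta\ge1$. An oracle call returns $\nabla F$, $\nabla_yG$, or the product of $\nabla^2_{xy}G$ or $\nabla^2_{yy}G$ with a vector. These estimates are unbiased. As in [1], a sample may be used at two points.

**Assumption 3.1 (Lower level).** Every $G(\cdot;\zeta)$ is twice continuously differentiable, $l_{g,1}$-smooth, and $\mu$-strongly convex in $y$. The blocks $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are $l_{g,2}$-Lipschitz. The variance of $\nabla_yG$ is at most $\sigma^2$.

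**Assumption 3.2 (Lipschitz upper level).** Every $F(\cdot;\xi)$ is $l_{f,0}$-Lipschitz in $(x,y)$.

**Assumption 3.3 (Relaxed smooth upper level [1]).** Let $\varphi$ be $f$ or any $F(\cdot;\xi)$. Then $\varphi$ is continuously differentiable and $\|\nabla_y\varphi\|\le l_{f,0}$. For $\|z-z'\|\le r_0:=(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$ and $\bullet\in\{x,y\}$,

$$\|\nabla_\bullet\varphi(z)-\nabla_\bullet\varphi(z')\|\le(L_{\bullet,0}+L_{\bullet,1}\|\nabla_\bullet\varphi(z)\|)\|z-z'\|.$$

The variance of $\nabla F$ is at most $\sigma_f^2$.

**Remark:** Assumptions 3.1 and 3.3 are those of [1], without the small variance and light tails of the lower-level noise. Assumption 3.2 is an alternative to Assumption 3.3 and imposes no smoothness.

Constants $C,c>0$ may change between occurrences. They depend only on $m$ and the parameters in these assumptions. The notation $\widetilde O$ also hides powers of logarithms. Put $\kappa=l_{g,1}/\mu$ and

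$$J_g(x,y)=-[\nabla^2_{yy}g(x,y)]^{-1}\nabla^2_{yx}g(x,y)\in\mathbb R^{m\times d}.$$

Then $\|J_g\|\le\kappa$, the map $J_g$ is $C$-Lipschitz, and $Dy^*(x)=J_g(x,y^*(x))$.

Let $\partial_\delta\Phi(x)$ be the convex hull of the Clarke subgradients of $\Phi$ on the closed ball of radius $\delta$ around $x$. The point $x$ is **$(\delta,\epsilon)$-stationary** if this set contains a vector of norm at most $\epsilon$.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Regard $\delta$ and $\epsilon$ as constants. After Gaussian smoothing in $x$, the hypergradient is accurate once $y$ is correct to about $d^{-1/2}$. Estimating $y^*$ this well takes about $d$ samples. With only $n$ samples, about $(d/n)^{m/2}$ candidates remain at that resolution. Balancing these two counts suggests $n=d^{m/(m+2)}$.

This balance allows only a constant number of passes over the candidates. However, the correct candidate changes as $x$ moves, so a test of one candidate is valid only in a small ball. The number of descent steps is then a power of $d$, and we cannot repeat the search after each one. Moreover, a descent step for a wrong candidate need not decrease $\Phi$.

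**Algorithm Design.** We order the candidates by their first coordinate and maintain a *front*. The front advances when every candidate on it has passed a stationarity test. A failed test supplies a descent step. As these steps are taken, the front retreats at least as fast as the true solution can drift. It can therefore overtake the true solution only by advancing, which requires the correct candidate to have passed.

Let $p$ be the failure probability and $\Lambda=C_0\log(2d\Delta/(\delta\epsilon p))$. Choose a small constant $c_0\le1/8$, and then a large constant $C_0$. Write $[s]_2$ for the largest integer power of two not exceeding $s$. Set

$$\begin{gathered}
\rho=\frac{c_0\delta}{\sqrt\Lambda},\quad \tau=\frac\rho{\sqrt d},\quad r=c_0\epsilon\tau,\quad k=\big\lceil(d/\delta)^{1/(m+2)}\big\rceil,\quad a=kr,\\
\delta_0=[\delta/4]_2,\quad \ell=\min\{\delta_0,[1/k]_2\},\quad \eta=[\min\{\sqrt r,1/k\}]_2,\quad b=[c_0a]_2 .
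\end{gathered}\tag{2}$$

Here $r$ is the spacing of the candidates, and $a$ is the coarser accuracy of estimation. For independent standard Gaussians $Z\in\mathbb R^d$ and $Z'\in\mathbb R^m$, define

$$\bar g(x,y)=\mathbb E\,g(x+\tau Z,y),\qquad \bar y(x)=\arg\min_y\bar g(x,y),$$

$$\mathcal F(x,y,J)=\mathbb E\,f(x+\tau Z,\ y+\tau JZ+rZ').$$

For $\|J\|\le\kappa$, the function $h(u)=\mathcal F(x+u,y+Ju,J)$ is smooth. Evaluating $\nabla_xF+J^\top\nabla_yF$ at the perturbed point gives an unbiased estimate of $\nabla h(u)$ with norm at most $M=l_{f,0}(1+\kappa)$. That point has a density, so $F$ is almost surely differentiable there.

> **Algorithm 1: Probe$(x,y,J)$**
>
> 1. Set $K=\lceil(32M/\epsilon)^2\Lambda\rceil$, $s=\eta/K$ and $u_0=D_1=0$.
> 2. For $i=1,\dots,K$: set $u_i=u_{i-1}+D_i$, draw $p_i$ uniformly from the segment $[u_{i-1},u_i]$, and sample a stochastic gradient $\hat g_i$ of $h$ at $p_i$. Let $D_{i+1}$ be the projection of $D_i-s\hat g_i/(M\sqrt K)$ onto the ball of radius $s$.
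> 3. **Accept** if $\|\sum_i\hat g_i\|\le K\epsilon/4$. Otherwise **reject** and return $u_K$.

A *predictor* maintains estimates $\hat y$ of $\bar y(x)$ and $\hat J$ of $D\bar y(x)$, together with a clock. A *move* by $u$, where $\|u\|\le\eta$, takes clock time $\eta$. During it, $x$ travels to $x+u$ at constant speed and $\mathrm d\hat y=\hat J\,\mathrm dx$. The predictor recomputes $\hat y$ at integer times and refreshes $\hat J$ at multiples of $b$, as specified in Appendix C.1. Clock time is divided into *rounds* of length $\ell$ and *phases* of length $\delta_0$.

> **Algorithm 2: SweepBO**
>
> 1. Start the predictor at $x=0$. Set the front to $\phi=-a$.
> 2. **Scan.** For each offset $w\in\{\phi\}\times\{-a,-a+r,\dots,a\}^{m-1}$, call Probe$(x,\hat y+w,\hat J)$ repeatedly until it accepts. After each rejection, move by the returned vector.
>     - If the move ends a phase, abandon the scan, reset $\phi=-a$, and restart step 2.
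>     - If it ends a round but not a phase, abandon the scan, set $\phi\leftarrow\phi-r$, and restart step 2.
> 3. **Advance.** After a complete scan, set $\phi\leftarrow\phi+r$. If $\phi>a$, return $x$. Otherwise go to step 2.

For $m=1$ under Assumption 3.3, smoothing is unnecessary and $y$ itself serves as the front. Write $\bar\nabla f=\nabla_xf+J_g^\top\nabla_yf$. The next algorithm has its own parameters, with $c_1$ small and $C_1$ large.

> **Algorithm 3: Scalar sweep under relaxed smoothness**
>
> 1. Set $(x,y)=(0,-1)$, $\gamma=c_1\epsilon$, $\eta=c_1^2\epsilon$ and $N=\lceil C_1\Delta/(\epsilon\eta)\rceil$.
> 2. Repeat $N$ times, using estimates $v$ of $\bar\nabla f(x,y)$ and $\hat J$ of $J_g(x,y)$ from Appendix F.
>     - If $\|v\|>\epsilon/2$, set $u=-\eta v/\|v\|$ and $(x,y)\leftarrow(x+u,\ y+\hat Ju-\gamma\eta)$.
>     - Otherwise record $(x,y)$ and set $y\leftarrow y+\eta$.
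> 3. Bisect the list of records using the estimated sign of $\nabla_yg$, and return the selected $x$.

### 4.2 Main Results

**Theorem 4.1 (Upper bound).** Fix $m\ge1$ and suppose Assumptions 3.1 and 3.2 hold. Let $0<\epsilon\le1$, $0<\delta\le\epsilon^2$, $d\ge\delta^{-2}$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm 2 returns a $(\delta,\epsilon)$-stationary point of $\Phi$ within

$$\widetilde O\left(\frac{\Delta}{\delta\epsilon^3}\Big(\frac d\delta\Big)^{\frac m{m+2}}\right)$$

oracle calls.

**Remark:** For larger $\delta$, run the algorithm with $\epsilon^2$ in its place. For smaller $d$, add unused coordinates.

**Theorem 4.2 (Lower bound).** Fix $m\ge1$ and positive parameters in Assumptions 3.1 and 3.2, with $l_{g,1}>\mu$. Let $\delta\le c$, $\epsilon\le c/\Delta$ and $d\ge C(\Delta/\epsilon)\log(d/(\delta\epsilon))$. Suppose a randomized algorithm makes at most $N$ calls and returns a $(\delta,\epsilon)$-stationary point with probability at least $1/2$ on every instance. Then

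$$N\ \ge\ c\,\frac\Delta\epsilon\Big(\frac d{\delta^2\epsilon^2}\Big)^{\frac m{m+2}}.$$

This holds even if $F=f$ and samples can be reused without limit. It holds for every local oracle, meaning one whose answers agree for functions that agree near the query.

**Remark:** At any fixed small accuracy, the complexity is therefore $\widetilde\Theta(d^{m/(m+2)})$. The exponent is $1/3$, $1/2$ and $3/5$ for $m=1,2,3$. The proof also shows that a method whose number of upper-level calls does not grow with $d$ needs $\Omega(d)$ lower-level calls. Spending upper-level calls on a search is thus essential for a sublinear bound.

**Theorem 4.3 (Relaxed smoothness).** Let $m=1$ and suppose Assumptions 3.1 and 3.3 hold. For all $\sigma\ge0$, $0<\epsilon\le1$ and $p\in(0,1)$, Algorithm 3 returns $x$ with $\|\nabla\Phi(x)\|\le\epsilon$ with probability at least $1-p$. It makes

$$\widetilde O\big(\Delta\epsilon^{-3}+\sigma^2\epsilon^{-2}\big)$$

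oracle calls. Conversely, for $\epsilon\le c$, success probability $3/4$ requires $\Omega(\sigma^2\epsilon^{-2})$ calls. The constants in this theorem do not depend on $\sigma$.

**Remark:** The $\widetilde O(\epsilon^{-3})$ guarantee of [1] assumes $\sigma^2=O(\epsilon)$. With a scalar lower level, that rate is attainable exactly when $\sigma^2=\widetilde O(1/\epsilon)$. The lower level need not be quadratic.

### 4.3 Proof Sketch

Five lemmas, proved in Appendix C, give Theorem 4.1. Write $e=\bar y(x)-\hat y$ for the unknown offset of the true solution.

#### 4.3.1 Local Guarantees

**Lemma 4.4 (Predictor).** For each integer $E\ge1$, with probability at least $1-2Eb^{-1}\exp(-\Lambda)$, we have $\|e\|\le a$ and $\|\hat J-D\bar y(x)\|\le a$ at all clock times in $[0,E)$. Each unit of time costs $\widetilde O(a^{-2})$ calls.

**Remark:** Within a phase, $e$ is consequently $a$-Lipschitz in time. It moves by at most $a\ell\le r$ in a round.

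**Lemma 4.5 (Probe).** Conditionally on the past, the following holds with probability at least $1-4\exp(-\Lambda)$. If a probe accepts, then $\|K^{-1}\sum_i\nabla h(p_i)\|\le\epsilon/2$. If it rejects, then $h(u_K)\le h(0)-\epsilon\eta/8$.

Call a run *good* for as long as the conclusions of these two lemmas hold.

**Lemma 4.6 (Certificate).** In a good run, suppose a probe accepts at $x$ with an offset satisfying $\|w-e\|\le(1+\sqrt m)r$. Then every point within $\delta/4$ of $x$ is $(\delta,\epsilon)$-stationary.

#### 4.3.2 Analysis of the Sweep

**Lemma 4.7 (Capture).** If a good run returns, its last phase contains a probe satisfying the hypothesis of Lemma 4.6.

**Remark:** The algorithm need not identify this probe, because the whole phase lies within $\delta/4$ of the output.

**Lemma 4.8 (Progress).** In a good run, the clock never exceeds $C\Delta/\epsilon$, and each phase contains at most $Ck^m$ accepting probes.

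**Remark:** The potential is the value of $\mathcal F$ at the current candidate. Descent steps decrease it by more than all changes of candidate can increase it.

For Theorem 4.2, we construct $\Theta(\Delta/\epsilon)$ gates, each hiding a descent direction. A typical query sees the direction only if its $y$ is within $O(\delta\epsilon/\sqrt d)$ of the solution. After $n$ samples, $n$ guesses come this close with probability $O(n^{1+m/2}(\delta\epsilon/\sqrt d)^m)$.

## 5 Conclusion

With a Lipschitz upper level and $m$ noisy lower-level variables, the optimal dimension dependence of stochastic bilevel optimization is $d^{m/(m+2)}$, up to logarithms. It is attained by sweeping across the lower-level solution. Under relaxed smoothness with $m=1$, the same idea reduces the cost of lower-level gradient noise to that of estimating one mean, up to logarithms.

**Limitations.** Theorems 4.1 and 4.2 match in $d$ and $\Delta$, but differ by a factor $(\delta\epsilon^2)^{-2/(m+2)}$ in the accuracy. We have not optimized the dependence on $m$ or the condition number. Theorem 4.3 is proved only for $m=1$.

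## A Technical Lemmas

We use the following known facts in Euclidean spaces.

- **(F1)** [24] A sum of $K$ martingale differences, each of norm at most $B$, has norm at most $B\sqrt{2K\Lambda}$ with probability at least $1-2\exp(-\Lambda)$.
- **(F2)** [25] Suppose independent estimates of a vector each have mean squared error at most $s^2$. The geometric median of $O(\Lambda)$ of them has error at most $Cs$ with probability at least $1-\exp(-\Lambda)$.
- **(F3)** [26] For standard Gaussian $Z\in\mathbb R^d$ and Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(Z)\le\mathbb E\|\nabla\varphi(Z)\|^2$. Also, $\Pr(\|Z\|>\sqrt d+\sqrt{2\Lambda})\le\exp(-\Lambda)$.
- **(F4)** [27] For $v$ uniform on the unit sphere of $\mathbb R^q$ and $s\ge0$, we have $\Pr(v_1>s)\le\exp(-qs^2/2)$. Integration gives $\mathbb E|v_1|^m\le Cq^{-m/2}$.

**Lemma A.1 (Estimation along a path).** Let $0<b\le1$, $q\le1/b$ and $\Lambda\ge\max\{1,\log(2/b)\}$. Points $z_0,\dots,z_{q-1}$ are chosen adaptively, with $\|z_{j+1}-z_j\|\le Cb$. Let $Q(z)$ be a random vector field. Suppose that, for some $B$ determined by $z_0$, a fresh sample satisfies

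$$\mathbb E\|Q(z_0)-\mathbb EQ(z_0)\|^2\le CB^2,\qquad \mathbb E\|Q(z_i)-Q(z_j)\|^2\le CB^2\|z_i-z_j\|^2 .$$

With $O(\Lambda^3b^{-2})$ evaluations, one can estimate every $\mathbb EQ(z_j)$ online to within $CBb$, with probability at least $1-q\exp(-\Lambda)$. The procedure does not use $B$.

*Proof.* Estimate $\mathbb EQ(z_0)$ by applying (F2) to averages of $\lceil b^{-2}\rceil$ samples. For $j\ge1$, let $2^\nu$ be the largest power of two dividing $j$, and put $i=j-2^\nu$. Estimate $\mathbb E[Q(z_j)-Q(z_i)]$ by applying (F2) to averages of $\lceil\Lambda^2\rceil4^\nu$ fresh differences. Add the result to the estimate at $z_i$.

Each difference has second moment at most $CB^24^\nu b^2$. Conditionally on the past, the new error is therefore at most $CBb/\Lambda$ with probability at least $1-\exp(-\Lambda)$. Each estimate contains at most $1+\log_2q\le C\Lambda$ such errors. The cost is at most $C\Lambda b^{-2}+C\Lambda^3\sum_{2^\nu\le q}(q/2^\nu)4^\nu$. ∎

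We apply this lemma to Hessian blocks in the Frobenius norm, which is within a factor $\sqrt m$ of the operator norm. Each block costs $m$ calls. We project the estimates onto the convex sets $\{\mu I\preceq H_{yy}\preceq l_{g,1}I\}$ and $\{\|H_{yx}\|\le l_{g,1}\}$, and put $\hat J=-\hat H_{yy}^{-1}\hat H_{yx}$. Then $\|\hat J\|\le\kappa$ always, and the error of $\hat J$ is at most $C$ times that of the blocks.

## B Auxiliary Lemmas for Bilevel Optimization

Constants in error estimates below are independent of $c_0$. Constants in oracle counts may depend on it.

The samples $G(x+\tau Z,y;\zeta)$ of $\bar g$ satisfy Assumption 3.1 with variance at most $\sigma^2+l_{g,1}^2\rho^2$. Hence $D\bar y(x)=J_{\bar g}(x,\bar y(x))$ is bounded by $\kappa$ and is $C$-Lipschitz. Since $\|\nabla_y\bar g-\nabla_yg\|\le l_{g,1}\rho$, we also have $\|\bar y(x)-y^*(x)\|\le\kappa\rho$.

**Lemma B.1 (Linearization).** For every $x$,

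$$\big(\mathbb E\|y^*(x+\tau Z)-\bar y(x)-\tau D\bar y(x)Z\|^2\big)^{1/2}\le C\rho\tau.$$

*Proof.* Write $\bar y=\bar y(x)$, $J=D\bar y(x)$ and $R(Z)=\nabla_yg(x+\tau Z,\bar y+\tau JZ)$. By strong convexity, it suffices to show $\mathbb E\|R\|^2\le C\rho^2\tau^2$.

The Jacobian of $R$ is $\tau(\nabla^2_{yx}g+\nabla^2_{yy}g\,J)$, evaluated at the perturbed point. The same expression for $\bar g$ at $(x,\bar y)$ vanishes. The Hessian blocks in the two expressions differ by at most $C(\tau\|Z\|+\rho)$. Since $\tau^2\mathbb E\|Z\|^2=\rho^2$, applying (F3) to the $m$ coordinates gives $\mathbb E\|R-\mathbb ER\|^2\le C\rho^2\tau^2$.

For the mean, expand in $y$:

$$R=\nabla_yg(x+\tau Z,\bar y)+\tau\nabla^2_{yy}g(x,\bar y)JZ+O(\tau^2\|Z\|\,\|JZ\|).$$

The first two terms have mean zero. Since $\mathbb E\|JZ\|^2\le m\kappa^2$, Cauchy-Schwarz bounds the mean of the last term by $C\rho\tau$. ∎

**Lemma B.2 (Parameter choice).** Under the hypotheses of Theorem 4.1:

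1. $a\le2c_0^2\epsilon\delta$ and $\tau/2\le\eta\le c_0\delta$.
2. $\eta^2\le r$ and $a\eta\le a\ell\le r$. Each of $\eta,\ell,\delta_0,1$ divides the next, and a phase has at most $k$ rounds.
3. If $m\ge2$, then $a\le4c_0\epsilon\eta$.
4. $\eta^{-1}=\widetilde O(k^m/\delta)$ and $a^{-2}=\widetilde O(k^m/(\delta\epsilon^2))$.

*Proof.* From $d\ge\delta^{-2}$ we get $k\le2(d/\delta)^{1/3}\le2\sqrt d$. Also, $r\le c_0^2\epsilon\delta/\sqrt d\le c_0^2\delta^2$. These give the upper bounds in part 1. The lower bound follows from $\tau^2\le c_0\epsilon\tau=r$ and $\tau k\le2\rho\le1$.

Part 2 follows from (2), using $\eta\le\delta/8\le\delta_0$ and $\delta_0/\ell\le\max\{1,2k\delta_0\}\le k$.

For $m\ge2$ we have $k\le2(d/\delta)^{1/4}$, so $k^2r\le4c_0^2\epsilon\sqrt\delta\le4c_0^2\epsilon^2$. Thus $\sqrt r\le1/k$ and $\eta\ge\sqrt r/2$. It follows that $a=(k\sqrt r)\sqrt r\le4c_0\epsilon\eta$.

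Finally, $\eta^{-1}\le2k+2r^{-1/2}$, where $r^{-1/2}=\widetilde O(d^{1/4}/\delta)$ and $k^m\ge d^{1/3}$. Also, $a^{-2}=\widetilde O(d/(k^2\delta^2\epsilon^2))$ and $d/\delta\le k^{m+2}$. ∎

## C Proofs of Results in Section 4.3

### C.1 Proof of Lemma 4.4

At each integer time, run SGD on $\bar g(x,\cdot)$ with step $\alpha=b^2/l_{g,1}$. Start from the previous $\hat y$, or from $0$ at time zero. If earlier estimates succeeded, the initial error is at most $C$. The iterates satisfy

$$\mathbb E\|y_{i+1}-\bar y(x)\|^2\le(1-\alpha\mu)\,\mathbb E\|y_i-\bar y(x)\|^2+C\alpha^2.$$

After $C\Lambda b^{-2}$ steps the mean squared error is at most $Cb^2$. Let $\hat y$ be the geometric median of $O(\Lambda)$ independent runs. By (F2), $\|e\|\le Cb$ with probability at least $1-\exp(-\Lambda)$.

During the next unit of time, apply Lemma A.1 with $B=1$ to the Hessian blocks of $\bar g$. Use the points $(x,\hat y)$ reached at multiples of $b$. This pair moves at speed at most $1+\kappa$. With probability at least $1-b^{-1}\exp(-\Lambda)$, we thus have $\|\hat J-J_{\bar g}(x,\hat y)\|\le Cb$ throughout the unit. Consequently

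$$\|\hat J-D\bar y(x)\|\le Cb+C\|e\|,\qquad \dot e=(D\bar y(x)-\hat J)\dot x .$$

Gronwall's inequality bounds both $\|e\|$ and $\|\hat J-D\bar y(x)\|$ by $Cb$. This is at most $a$ for small $c_0$. The unit costs $O(\Lambda^3b^{-2})$ calls, and a union bound over $E$ units completes the proof. ∎

### C.2 Proof of Lemma 4.5

Let $\alpha=s/(M\sqrt K)$ and $\|D\|\le s$. Projection gives

$$\|D_{i+1}-D\|^2\le\|D_i-D\|^2-2\alpha\langle\hat g_i,D_i-D\rangle+\alpha^2M^2 .$$

Summing and optimizing over $D$ yields

$$\sum_i\langle\hat g_i,D_i\rangle\le-s\Big\|\sum_i\hat g_i\Big\|+sM\sqrt K.\tag{3}$$

The vectors $\hat g_i-\nabla h(p_i)$ are martingale differences of norm at most $2M$. Since $p_i$ is uniform on its segment, the numbers $h(u_i)-h(u_{i-1})-\langle\hat g_i,D_i\rangle$ are martingale differences bounded by $2Ms$. By (F1), with probability at least $1-4\exp(-\Lambda)$, their sums have norms at most $3M\sqrt{K\Lambda}$ and $3Ms\sqrt{K\Lambda}$.

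Our choice of $K$ gives $4M\sqrt{K\Lambda}\le K\epsilon/8$. The claim for acceptance follows. On rejection, (3) gives $h(u_K)-h(0)\le-sK\epsilon/4+sK\epsilon/8=-\epsilon\eta/8$. ∎

### C.3 Proof of Lemma 4.6

Let $(x,y,J)$ be the arguments of the probe, so $\|y-\bar y(x)\|\le Cr$. For $\|u\|\le\eta$, Taylor's theorem and Lemma B.2 give

$$\|y+Ju-\bar y(x+u)\|\le Cr+a\eta+C\eta^2\le Cr,\qquad \|J-D\bar y(x+u)\|\le a+C\eta.$$

Put $\Phi_\tau(x)=\mathbb E\Phi(x+\tau Z)$. Gaussian integration by parts gives $\nabla h(u)-\nabla\Phi_\tau(x+u)=\mathbb E[ZX]/\tau$, where

$$X=f(x+u+\tau Z,\ y+Ju+\tau JZ+rZ')-\Phi(x+u+\tau Z).$$

Testing against unit vectors shows $\|\mathbb E[ZX]\|\le(\mathbb EX^2)^{1/2}$. Since $f$ is Lipschitz, Lemma B.1 now implies

$$\|\nabla h(u)-\nabla\Phi_\tau(x+u)\|\le C(r/\tau+a+\eta+\rho)\le Cc_0\epsilon\le\epsilon/4 .$$

Hence $\|K^{-1}\sum_i\nabla\Phi_\tau(x+p_i)\|\le3\epsilon/4$.

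The function $\Phi$ is $M$-Lipschitz, and $\nabla\Phi_\tau(x')=\mathbb E\nabla\Phi(x'+\tau Z)$. By (F3), $\Pr(\tau\|Z\|>\delta/2)\le\exp(-\Lambda)$. Conditioning on the complementary event changes this expectation by at most $2M\exp(-\Lambda)\le\epsilon/4$. The conditional expectation belongs to the compact convex set $\partial_{\delta/2}\Phi(x')$.

Finally, $\|p_i\|\le\delta/4$. So $\partial_{\delta/2}\Phi(x+p_i)\subseteq\partial_\delta\Phi(x'')$ whenever $\|x''-x\|\le\delta/4$. Averaging over $i$ proves the claim. ∎

### C.4 Proof of Lemma 4.7

Consider the last phase, and let $e^\circ$ denote the value of $e$ at the start of the current round. The gap $e_1^\circ-\phi$ is nonnegative at the start of the phase, because $\phi=-a$. It is negative at the return, because $\phi>a$.

At the end of a round, $e_1^\circ$ decreases by at most $r$ and $\phi$ decreases by exactly $r$. The gap does not decrease at such a time. It must therefore first become negative at an advance. Just before that advance, $\phi\le e_1^\circ<\phi+r$.

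The preceding complete scan took place within one round. Since $\|e^\circ\|\le a$, one of its offsets satisfies $\|w-e^\circ\|\le\sqrt m\,r$. When that offset was accepted, $\|e-e^\circ\|\le r$. ∎

### C.5 Proof of Lemma 4.8

A phase has at most $k$ retreats, and hence at most $3k+1$ advances. It therefore has at most $4k+1$ scans, each with at most $(2k+1)^{m-1}$ accepting probes. This proves the second claim. It also shows that all offsets have norm at most $Ca$, and that the total variation of $\phi$ in a phase, including its reset, is at most $Ca$.

Let $(x_j,y_j,J_j)$ be the arguments of the $j$-th rejecting probe, with offset $w_j$, front $\phi_j$ and returned vector $u_j$. Put $V_j=\mathcal F(x_j,y_j,J_j)$. Then $x_{j+1}=x_j+u_j$, and Lemma 4.5 gives

$$\mathcal F(x_{j+1},y_j+J_ju_j,J_j)\le V_j-\epsilon\eta/8.$$

During the move and at its end, Lemma 4.4 gives $\|\hat J-J_j\|\le2a+C\eta$. Let $I_j$ indicate that the move ends at an integer time, where $\hat y$ may jump by $2a$. Then

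$$\|y_{j+1}-y_j-J_ju_j\|\le C\eta(a+\eta)+\|w_{j+1}-w_j\|+2aI_j.$$

The function $\mathcal F$ is $C$-Lipschitz in $y$ and $C\tau$-Lipschitz in $J$. Therefore

$$V_{j+1}-V_j\le-\frac{\epsilon\eta}8+C(\eta+\tau)(a+\eta)+Ca\mathbf 1_{\{m\ge2\}}+C|\phi_{j+1}-\phi_j|+CaI_j.$$

By parts 1 and 3 of Lemma B.2, the second and third terms total at most $Cc_0\epsilon\eta$. The last two terms contribute at most $Ca\le Cc_0^2\epsilon\delta$ per phase. The first $n$ rejections occupy at most $1+n\eta/\delta_0$ phases. For small $c_0$, summation yields

$$V_n\le V_1-n\epsilon\eta/16+C.$$

Since $\|y_j-y^*(x_j)\|\le Ca+\kappa\rho$, we have $|V_j-\Phi(x_j)|\le C$. Also $x_1=0$. Thus $n\eta\le C\Delta/\epsilon$. ∎

## D Proof of Theorem 4.1

By Lemma 4.8, a good run uses at most $C\Delta/\epsilon$ units of time. It has at most $C\Delta/(\epsilon\eta)$ rejecting probes and $C\Delta k^m/(\delta\epsilon)$ accepting probes.

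Apply Lemmas 4.4 and 4.5 to fixed numbers of time units and probes that exceed these bounds. These numbers and $1/b$ are polynomial in $d,\Delta,1/\delta,1/\epsilon$ and $\Lambda$. For large $C_0$, all the corresponding conclusions hold with probability at least $1-p$. On this event the algorithm must return while the run is still good. By Lemmas 4.7 and 4.6, its output is $(\delta,\epsilon)$-stationary.

Each probe costs $\widetilde O(\epsilon^{-2})$ calls. By part 4 of Lemma B.2, the total is

$$\widetilde O\Big(\frac{\Delta}{\epsilon^3\eta}+\frac{\Delta k^m}{\delta\epsilon^3}+\frac{\Delta}{\epsilon a^2}\Big)=\widetilde O\Big(\frac{\Delta k^m}{\delta\epsilon^3}\Big).$$

Substituting $k$ from (2) finishes the proof. ∎

## E Proof of Theorem 4.2

The notation introduced here is independent of (2).

### E.1 The Hard Instance

Set

$$\lambda=20\epsilon,\qquad b=1000\delta,\qquad T=\lfloor\Delta/(2\lambda)\rfloor,\qquad q=\lceil32\log(d/(\delta\epsilon))\rceil.$$

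Write $x=(z_1,\dots,z_T,w)$, with $z_i\in\mathbb R^q$. The hypothesis on $d$ ensures that $w$ has dimension at least $d/2\ge q$.

**Gates.** Fix a smooth $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Put $\beta_j=\beta(\|z_j\|)$ and

$$S_i=\sum_{j<i}\beta_j^2+(1-\beta_i)^2,\qquad \mathcal O_i=\{S_i<1/4\},\qquad \psi_i=\beta(4S_i),\qquad\chi_i=\beta(16S_i).$$

On $\mathcal O_i$, the index $i$ is the first with $\beta_i>1/2$. So these open sets are disjoint. The closed supports of $\psi_i$ and $\chi_i$ lie in $\mathcal O_i$, and $\psi_i=1$ wherever $\chi_i\ne0$.

We have $\|\nabla S_i\|^2\le CS_i$, and $\nabla^2S_i$ is block diagonal with bounded blocks. Hence the first two derivatives of $\psi_i$ and $\chi_i$ are bounded independently of $T$ and $d$.

**Lower level.** Let $\bar\mu=(\mu+l_{g,1})/2$, and let $s>0$ be a small constant. A sample is $\zeta=(\zeta_1,\dots,\zeta_T)$, with $\zeta_i\in\{-s,s\}^m$. Its coordinates are independent, with $\Pr(\zeta_{ij}=s)=\pi_{ij}$. Define

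$$G(x,y;\zeta)=\frac{\bar\mu}2\|y\|^2-\beta(\|y\|)\sum_i\psi_i(x)\langle\zeta_i,y\rangle.$$

The gradient and Hessian of the second term are bounded by $Cs$, and its $xy$ and $yy$ blocks are $Cs$-Lipschitz. So Assumption 3.1 holds for small $s$. Put $\theta_i=\mathbb E\zeta_i/\bar\mu$, which has norm below $1/4$. The first-order condition gives $y^*(x)=\sum_i\psi_i(x)\theta_i$.

**Upper level.** Take unit vectors $v_i$ in the space of $z_i$ and $u_i$ in the space of $w$. With $\operatorname{clip}$ denoting projection onto $[0,1]$, define

$$H_i(z_i)=\|z_i\|-2\operatorname{clip}\big(2\langle v_i,z_i\rangle-\|z_i\|-\delta\big),$$

$$\Gamma_i(x)=\|w-bu_i\|-\sqrt{\|w\|^2+b^2}-2\Big(\min\Big\{\frac b2-\|w-bu_i\|,\ \langle v_i,z_i\rangle+\frac b4\Big\}\Big)_+ .$$

Let $\omega_i=|\langle u_i,w\rangle|/\|w\|$, with $\omega_i=0$ at $w=0$. A difference of squares gives

$$\Big|\|w-bu_i\|-\sqrt{\|w\|^2+b^2}\Big|\le2b\omega_i.\tag{4}$$

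In particular $|\Gamma_i|\le3b$. Write $\operatorname{sh}(t,t')=\operatorname{sign}(t)(|t|-t')_+$, and set

$$f(x,y)=\lambda\sum_iH_i(z_i)+\lambda\sqrt{\|w\|^2+b^2}+\sum_i\operatorname{sh}\Big(\lambda\chi_i(x)\Gamma_i(x),\ \frac{l_{f,0}}2\|y-\theta_i\|\Big).$$

Each $H_i$ is $7$-Lipschitz, and the terms in the last sum have disjoint supports. So $f$ has Lipschitz constant at most $C\lambda\sqrt T+l_{f,0}/2$. This is at most $l_{f,0}$ when $\epsilon\Delta\le c$. We take $F=f$. Since $y^*=\theta_i$ wherever $\chi_i\ne0$,

$$\Phi/\lambda=\sum_iH_i+\sqrt{\|w\|^2+b^2}+\sum_i\chi_i\Gamma_i .$$

Finally, $H_i\ge-1$ and $\Phi(0)=\lambda b$. Thus $\Phi(0)-\inf\Phi\le\lambda(T+3b)\le\Delta$.

### E.2 Stationary Points

**Lemma E.1.** If $x$ is $(\delta,\epsilon)$-stationary, then $\langle v_i,z_i\rangle>\|z_i\|/2$ for every $i$.

*Proof.* Call a unit vector $n$ a *witness* if $\langle\nabla\Phi(x'),n\rangle\ge\lambda/10$ for almost every $x'$ within $2\delta$ of $x$. Clarke subdifferentials are unchanged by ignoring null sets, and $\lambda/10>\epsilon$. So a stationary point has no witness. Write $\hat z=z/\|z\|$.

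First suppose $\|z_j\|\ge b/8$. On the ball, $\|\hat z_j'-\hat z_j\|\le4\delta/\|z_j\|\le0.032$. Almost everywhere,

$$\nabla_{z_j}\Phi(x')/\lambda=(1+t)\hat z_j'-(2t+t')v_j+O(b),\qquad t\in\{0,2\},\quad t'\in[0,2].\tag{5}$$

Here $t=2$ when the argument of $\operatorname{clip}$ lies in $(0,1)$. There are two cases with a witness, provided $\delta$ is small.

- If $\langle\hat z_j,v_j\rangle\le0.9$, take $n=(\hat z_j-v_j)/\|\hat z_j-v_j\|$ in block $j$. Then $\langle n,\hat z_j\rangle\ge0.22$ and $\langle n,v_j\rangle<0$, so (5) makes $n$ a witness.
- If $\langle\hat z_j,v_j\rangle>0.9$ and $\|z_j\|\le3/4$, then $t=2$ throughout the ball. The inner product of (5) with $-v_j$ is at least $1-Cb$.

Thus every block of a stationary point is either *short*, meaning $\|z_j\|<b/8$, or satisfies $\|z_j\|>3/4$ and $\langle\hat z_j,v_j\rangle>0.9$.

Suppose there is a short block, and let $i$ be the first. Then $S_i=0$ on the ball, so $\chi_i=1$ and all other $\chi_j$ vanish. Almost everywhere, $\nabla_w\Phi/\lambda$ is $1$ or $3$ times the unit vector along $w'-bu_i$. If $\|w-bu_i\|\ge8\delta$, the unit vector along $w-bu_i$ is a witness.

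Otherwise, throughout the ball,

$$0<\langle v_i,z_i'\rangle+b/4\le377\delta<490\delta\le b/2-\|w'-bu_i\|.$$

Then $\nabla_{z_i}\Phi/\lambda=(1+t)\hat z_i'-(2t+2)v_i$, and $-v_i$ is a witness. So no block is short. ∎

### E.3 The Cost of One Gate

Draw all $u_i,v_i$ uniformly from their spheres and all $\pi_{ij}$ uniformly from $[0,1]$, independently. The algorithm succeeds with probability at least $1/2$ under this distribution. We may assume $N\le(d/(\delta\epsilon))^2$, since otherwise the theorem holds because $d\ge\Delta/\epsilon$.

The sets $\mathcal O_i$ are disjoint, so some index $i$ receives at most $N/T$ calls in expectation. Fix it and put $n=\lfloor8N/T\rfloor$. By Markov's inequality, more than $n$ calls have $x\in\mathcal O_i$ with probability at most $1/8$.

**A simulated run.** A lower-level call outside $\mathcal O_i$ does not depend on $\zeta_i$. We may therefore draw $n$ independent copies of $\zeta_i$ in advance, and assign the next copy whenever a sample is first used in $\mathcal O_i$.

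Run the algorithm with a modified upper level, in which $H_i$ is replaced by $\|z_i\|$ and the $i$-th $\operatorname{sh}$ term is deleted. Stop before an $(n+1)$-st call in $\mathcal O_i$. This simulation does not use $u_i$ or $v_i$, and depends on $\theta_i$ only through the $n$ copies.

Call an upper-level query *revealing* if one of the following holds:

1. $\langle v_i,z_i\rangle>\|z_i\|/2$.
2. $\omega_i>1/2$.
3. $x\in\mathcal O_i$ and $l_{f,0}\|y-\theta_i\|\le4\lambda b\omega_i$.

Near any other query, the true and modified functions agree. Indeed, failure of condition 1 gives $H_i=\|z_i\|$ nearby. Failure of condition 2 gives $\|w-bu_i\|^2\ge3b^2/4$, so (4) implies $|\Gamma_i|\le2b\omega_i$. Failure of condition 3 then makes the $i$-th $\operatorname{sh}$ term vanish in a neighborhood.

The two runs therefore coincide until a revealing query or the stop. By Lemma E.1, success requires more than $n$ calls in $\mathcal O_i$ in the true run, a revealing simulated query, or a simulated output satisfying condition 1. By (F4), conditions 1 and 2 contribute probability at most $(3N+1)\exp(-q/8)\le1/8$. Hence condition 3 occurs in the simulation with probability at least $1/4$.

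**Guessing the solution.** Given $j$ positive signs among $n$ samples, a coordinate of $\pi_i$ has posterior density $(n+1)\binom nj\pi^j(1-\pi)^{n-j}$. The count $j$ is uniform on $\{0,\dots,n\}$. By Stirling's formula, the expected maximum of this density is

$$\sum_{j=0}^n\max_\pi\binom nj\pi^j(1-\pi)^{n-j}\le2+C\sum_{j=1}^{n-1}\sqrt{\frac n{j(n-j)}}\le C\sqrt{n+1}.$$

The coordinates are independent. So the maximum $P$ of the posterior density of $\theta_i$ satisfies $\mathbb EP\le C(n+1)^{m/2}$.

Condition on $u_i$ and everything used by the simulation. A given query then satisfies condition 3 with probability at most $CP(\lambda b\omega_i)^m$. Average over $u_i$ using (F4), and then over the samples. If the algorithm makes at most $N_f$ upper-level calls, a union bound gives

$$\frac14\le C\min\{n,N_f\}\Big(\frac{(n+1)\delta^2\epsilon^2}d\Big)^{m/2}.\tag{6}$$

Thus $n\ge1$ and $n\ge c\,(d/(\delta^2\epsilon^2))^{m/(m+2)}$. The theorem follows from $N\ge nT/8$. For fixed $N_f$, $\delta$ and $\epsilon$, inequality (6) also gives $N=\Omega(d)$, as remarked after Theorem 4.2. ∎

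## F Proof of Theorem 4.3

Constants in error estimates here are independent of $\sigma$ and $c_1$. Take $\Lambda=C_0\log(2\Delta/(\epsilon p))$ with $C_0$ large. Write $z=(x,y)$ and $R(z)=\nabla_yg(z)\in\mathbb R$.

**Estimates.** Each step of Algorithm 3 has length at most $(2+\kappa)\eta$. Divide the run into epochs of $\lfloor c/\eta\rfloor$ steps, with $c\le1$ small enough that an epoch has diameter at most $r_0$. Let $B$ be the value of $1+\|\nabla_xf\|$ at the start of an epoch. By Assumption 3.3, this quantity stays within a constant factor of $B$ during the epoch. For any two of its points,

$$\mathbb E\|\nabla F(z)-\nabla F(z')\|^2\le C\,\mathbb E(1+\|\nabla_xF(z)\|)^2\|z-z'\|^2\le CB^2\|z-z'\|^2.$$

Apply Lemma A.1 with $b=\eta$ to $\nabla F$. Apply it separately, with $B=1$, to the Hessian blocks of $G$. Form $\hat J$ as in Appendix A, and form $v$ by substituting the estimates into $\bar\nabla f$. Since $\|\bar\nabla f-\nabla_xf\|\le\kappa l_{f,0}$, for small $c_1$ we obtain

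$$\|\hat J-J_g\|\le C\eta,\qquad \|v-\bar\nabla f\|\le C\eta(1+\|v\|),\qquad \|\nabla_xf\|\le C(1+\|v\|)\tag{7}$$

at all steps, with probability at least $1-p/2$. There are $O(\Delta/\epsilon)$ epochs, each costing $\widetilde O(\epsilon^{-2})$ calls. Assume (7) from now on.

**The front crosses the solution.** Consider a step with $\|v\|>\epsilon/2$. Taylor's theorem gives

$$R(z^+)-R(z)=\nabla^2_{yy}g(z)\big((\hat J-J_g)u-\gamma\eta\big)+O(\eta^2)\in[-C\gamma\eta,\,0],$$

because $\eta=c_1\gamma$. Integrating Assumption 3.3 along the step and using (7) gives

$$f(z^+)-f(z)\le-\eta\|v\|+C\eta^2(1+\|v\|)+C\gamma\eta\le-\epsilon\eta/4.$$

At a recording step, $R$ increases by an amount in $[\mu\eta,l_{g,1}\eta]$, and $f$ increases by at most $l_{f,0}\eta$. Hence, for small $c_1$, the potential

$$W(z)=f(z)-\frac{l_{f,0}+1}{\mu}R(z)$$

decreases by at least $\epsilon\eta/8$ at every step.

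Initially $y=-1\le y^*(0)$, so $R\le0$ and $W\le\Phi(0)+C$. Whenever $R\le0$, the bound $|y-y^*(x)|\le|R|/\mu$ implies $W\ge\Phi(x)\ge\inf\Phi$. For large $C_1$, the final value of $W$ is below $\inf\Phi$. So the final value of $R$ is positive.

**Bisection.** Only recording steps increase $R$, so there is at least one record. Let $R_1,\dots,R_n$ be the values of $R$ at the records, and put $s=l_{g,1}\eta$. Then

$$R_1\le0,\qquad R_n\ge-s,\qquad R_{j+1}\le R_j+s.$$

Start with indices $i=1$ and $j=n$. While $j>i+1$, estimate $R$ at the middle record to within $s$. Replace $i$ by the middle index if the estimate is nonpositive, and replace $j$ otherwise. By (F2), all these estimates succeed with probability at least $1-p/2$, at total cost $\widetilde O(1+\sigma^2/\epsilon^2)$.

The inequalities $R_i\le s$ and $R_j\ge-s$ are maintained. At termination $j\in\{i,i+1\}$, so $|R_i|\le2s$. Return the $x$ of record $i$. It satisfies $|y-y^*(x)|\le2\kappa\eta$ and $\|v\|\le\epsilon/2$. Since $\nabla\Phi(x)=\bar\nabla f(x,y^*(x))$, Assumption 3.3 and (7) give $\|\nabla\Phi(x)\|\le\epsilon/2+C\eta\le\epsilon$.

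**Necessity of the variance term.** Let $\sigma>0$. For a small constant $c_2$, take

$$f(x,y)=c_2\sqrt{1+(x_1-y)^2},\qquad G(x,y;\zeta)=\frac\mu2y^2-\zeta y,\qquad\zeta\sim\mathcal N(\mu\theta,\sigma^2),$$

with $F=f$ and $\theta=\pm3\epsilon/c_2$. Both instances satisfy the assumptions when $\epsilon\le c_2/3$, and $y^*\equiv\theta$. An $\epsilon$-stationary point has $|x_1-\theta|\le2\epsilon/c_2$, so it identifies the sign of $\theta$. The laws of $n$ samples under the two signs have Kullback-Leibler divergence at most $Cn\epsilon^2/\sigma^2$. By Pinsker's inequality, success probability $3/4$ requires $n\ge c\sigma^2/\epsilon^2$. ∎
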